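# A short proof of the complexity classification of robust independent-set problems on interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a shorter proof of the classification, due to Talla Nobibon and Leus, of the max-min and min-max regret independent-set problems on interval graphs with non-negative integer weights. One construction, which copies a matrix onto a set of disjoint edges, shows that both problems are NP-hard for two scenarios and strongly NP-hard when the number of scenarios is part of the input. One two-term recursion solves both in pseudo-polynomial time when that number is constant. For Cartesian scenario sets, one identity makes the max-min problem deterministic and restricts the regret problem to extreme weights. The ingredients are classical; the contribution is an arrangement in which each serves both criteria.

**Keywords:** robust optimization; interval graphs; independent set; NP-hardness; dynamic programming.

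## 1 Introduction

Choosing non-overlapping activities of largest total profit is a maximum weighted independent-set problem (MWIS) on an interval graph. When the profits depend on an unknown scenario, one may maximize the worst profit (*absolute robustness*) or minimize the worst loss relative to the best choice in hindsight (*min-max regret*); see [2, 9]. Talla Nobibon and Leus [12] classify these two problems in a series of propositions, which we collect in Theorem 1.

Their hardness proofs use two constructions: a chain of overlapping cliques for even-odd partition, and a union of large cliques for 3-partition. Their algorithm is a backward dynamic program with two artificial vertices, which ranges over all possible next vertices and is modified for the second criterion. Kasperski and Zieliński [7] give another proof of strong NP-hardness for absolute robustness, by encoding vertex cover in a union of large cliques. They treat regret by a separate reduction from label cover, aimed at an inapproximability bound that we do not pursue.

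We prove all of Theorem 1 from three short observations. The savings over these proofs, the only ones for interval graphs known to us, are as follows.

- All four hardness statements come from one construction. Its graph consists of disjoint edges and its weights are copied from an input matrix. Its correctness is a single equality of optimal values.
- The dynamic program has two terms, no artificial vertices and no reference to the criterion.
- Both Cartesian results follow from one identity, in place of two separate arguments by opposite inequalities.

The ideas have earlier sources. Encoding a partition by binary choices under two scenarios is familiar from robust shortest paths [9]. For the related minimization problem of selecting one item from each pair, hardness is shown by Dolgui and Kovalev [4] for two scenarios and by Deineko and Woeginger [3] for many. Closest to our construction is the work of Feuerstein et al. [5] on two-machine scheduling over scenarios. That problem contains the partition problem, and they reduce set splitting to it; the two ends of our edges play the role of their machines. Our recursion is the textbook one for weighted interval scheduling [8], applied to lists of attainable values in the spirit of [1, 11]. Extreme scenarios are a standard tool [2], and the right-hand side of our identity (2) also appears in the approximation analysis of [7]. We use none of these results in the proofs, which rely only on the NP-completeness of partition and of set splitting.

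Section 2 fixes the notation and states the theorem. Section 3 proves it for absolute robustness, Section 4 deduces the regret case from the same observations, and Section 5 concludes.

## 2 Definitions and problem statement

The input contains closed intervals $I_i=[a_i,b_i]$ for $i\in V=\{1,\dots,n\}$, with all endpoints distinct and $b_1<\dots<b_n$. In the *interval graph* $G$ on $V$, two vertices are adjacent when their intervals meet. Let $K$ be the family of *independent sets* of $G$, that is, of sets $X\subseteq V$ whose intervals are pairwise disjoint.

Each scenario $s$ in a finite non-empty set $S$ gives vertex $i$ a non-negative integer weight $w_i^s$. Put

$$F_s(X)=\sum_{i\in X}w_i^s,\qquad F_s^*=\max_{X\in K}F_s(X),\qquad Z(X)=\max_{s\in S}\big(F_s^*-F_s(X)\big),$$

and let $M=\max_{s\in S}F_s^*$. With the names used in [12], the two problems are

$$\text{(AbRMWIS)}\quad \max_{X\in K}\,\min_{s\in S}F_s(X),\qquad\qquad \text{(ReRMWIS)}\quad \min_{X\in K}Z(X).$$

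The scenarios are listed explicitly, except in the *Cartesian* case. There the input gives finite non-empty sets $W_1,\dots,W_n$ of possible weights, and $S=\prod_i W_i$. We then write $L_i=\min W_i$ and $U_i=\max W_i$. Running times count arithmetic operations and comparisons.

**Theorem 1** (Talla Nobibon and Leus [12]).

*(a) AbRMWIS and ReRMWIS are NP-hard for $|S|=2$.*

*(b) Both are strongly NP-hard when $|S|$ is part of the input.*

*(c) For constant $|S|$, both can be solved in pseudo-polynomial time $O\big(n\log n+n(M+1)^{|S|}\big)$.*

*(d) In the Cartesian case, AbRMWIS is the MWIS problem on $G$ with weights $L_i$ and is solvable in polynomial time. The objective function of ReRMWIS is unchanged when $S$ is replaced by $S'=\prod_i\{L_i,U_i\}$.*

## 3 Absolute robustness

Let $C=(c_{ij})$ be a matrix of non-negative integers with $q$ columns. We measure how well its columns can be divided into two groups by

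$$\beta(C)=\max_{J\subseteq\{1,\dots,q\}}\ \min_i\ \min\Big\{\sum_{j\in J}c_{ij},\ \sum_{j\notin J}c_{ij}\Big\}.$$

From $C$ we build, in polynomial time, an instance $H(C)$.

- Column $j$ gives two vertices $u_j$ and $v_j$, with intervals $[4j,4j+2]$ and $[4j+1,4j+3]$. The graph thus consists of the $q$ disjoint edges $u_jv_j$.
- Row $i$ gives two scenarios. In the first, each $u_j$ has weight $c_{ij}$ and each $v_j$ has weight $0$. In the second, each $v_j$ has weight $c_{ij}$ and each $u_j$ has weight $0$.

**Lemma 1.** *The optimal value of AbRMWIS on $H(C)$ is $\beta(C)$.*

**Proof:** Weights are non-negative, so some inclusion-maximal independent set is optimal. These are the sets $\{u_j:j\in J\}\cup\{v_j:j\notin J\}$ with $J\subseteq\{1,\dots,q\}$. Under the two scenarios of row $i$, such a set has weights $\sum_{j\in J}c_{ij}$ and $\sum_{j\notin J}c_{ij}$. □

We apply the lemma to two NP-complete problems. The first is *partition* [6, problem SP12]:

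> **Instance:** Positive integers $c_1,\dots,c_q$ with sum $R$.
> **Question:** Is there a set $J\subseteq\{1,\dots,q\}$ with $\sum_{j\in J}c_j=R/2$?

The second is *set splitting* [10], which is NP-complete for sets of at most three elements [6, problem SP4]. We write each set as a triple, repeating an element if necessary.

> **Instance:** Triples $T_1,\dots,T_r$ of elements of $\{1,\dots,q\}$.
> **Question:** Is there a set $J\subseteq\{1,\dots,q\}$ such that every triple has an element in $J$ and an element outside $J$?

**Proposition 1.** *AbRMWIS is NP-hard for two scenarios, and strongly NP-hard when $|S|$ is part of the input. Both claims hold when $G$ consists of disjoint edges.*

**Proof:** For partition, let $C$ be the single row $(c_1,\dots,c_q)$. The answer is YES exactly when $\beta(C)\ge R/2$, and $H(C)$ has two scenarios.

For set splitting, let $c_{ij}$ be the number of occurrences of $j$ in $T_i$. The answer is YES exactly when $\beta(C)\ge1$, and all weights in $H(C)$ are at most $3$.

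Lemma 1 now gives both claims. □

For the algorithm, call $(F_s(X))_{s\in S}$ the *profile* of $X$, and put $w_j=(w_j^s)_{s\in S}$. Let $P_j$ be the set of profiles of the independent subsets of $\{1,\dots,j\}$.

**Proposition 2.** *For constant $|S|$, time $O\big(n\log n+n(M+1)^{|S|}\big)$ suffices to list $P_n$, to find an independent set with any one given profile in $P_n$, and to solve AbRMWIS.*

**Proof:** Let $p(j)<j$ be the number of intervals that end before $a_j$. The vertices $i<j$ not adjacent to $j$ are exactly $1,\dots,p(j)$. Distinguishing whether or not an independent set contains $j$, we get

$$P_0=\{\mathbf 0\},\qquad P_j=P_{j-1}\cup\big(P_{p(j)}+w_j\big).\tag{1}$$

Binary search finds all $p(j)$ in time $O(n\log n)$. Store each $P_j\subseteq\{0,\dots,M\}^{|S|}$ as a lexicographically sorted list without repetitions. Adding $w_j$ preserves the order, so each step of (1) is a merge taking time $O((M+1)^{|S|})$.

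To realize a profile $z\in P_j$, continue with $(j-1,z)$ if $z\in P_{j-1}$. Otherwise select vertex $j$ and continue with $(p(j),z-w_j)$. This reaches $(0,\mathbf 0)$ after at most $n$ list scans.

To solve AbRMWIS, realize a profile $z\in P_n$ that maximizes $\min_s z_s$. □

Finally, let $S$ be Cartesian. For all $X,Y\subseteq V$,

$$\max_{s\in S}\big(F_s(Y)-F_s(X)\big)=\sum_{i\in Y\setminus X}U_i-\sum_{i\in X\setminus Y}L_i,\tag{2}$$

because the weights on $X\cap Y$ cancel and the remaining weights can be chosen independently.

**Proposition 3.** *In the Cartesian case, AbRMWIS is the MWIS problem with weights $L_i$, and it is solvable in polynomial time.*

**Proof:** Taking $Y=\emptyset$ in (2) gives $\min_sF_s(X)=\sum_{i\in X}L_i$. For the single scenario $(L_1,\dots,L_n)$, recursion (1) shows that $m_j=\max P_j$ satisfies $m_0=0$ and $m_j=\max\{m_{j-1},\,m_{p(j)}+L_j\}$. This yields the optimal value $m_n$ in $n$ steps, and retracing the maxima yields an optimal set. □

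## 4 Min-max regret

The three regret results need no further construction.

**Proposition 4.** *ReRMWIS is NP-hard for two scenarios, and strongly NP-hard when $|S|$ is part of the input. Both claims hold when $G$ consists of disjoint edges.*

**Proof:** In either matrix used for Proposition 1, all rows have the same sum $R$, with $R=3$ for set splitting. Each scenario of $H(C)$ puts its entire weight $R$ on one of the independent sets $\{u_1,\dots,u_q\}$ and $\{v_1,\dots,v_q\}$, so $F_s^*=R$. Hence $Z(X)=R-\min_sF_s(X)$, and the optimal regret $R-\beta(C)$ decides the same two questions. □

**Proposition 5.** *For constant $|S|$, ReRMWIS is solvable in time $O\big(n\log n+n(M+1)^{|S|}\big)$.*

**Proof:** List $P_n$ by Proposition 2. One scan gives all the values $F_s^*=\max_{z\in P_n}z_s$. A second scan finds a profile $z$ minimizing $\max_s(F_s^*-z_s)$, which we then realize. □

**Proposition 6.** *In the Cartesian case, replacing $S$ by $S'=\prod_i\{L_i,U_i\}$ leaves $Z(X)$ unchanged for every $X\in K$.*

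**Proof:** Exchanging two maxima gives $Z(X)=\max_{Y\in K}\max_{s\in S}\big(F_s(Y)-F_s(X)\big)$. By (2), this depends on the scenario set only through the numbers $L_i$ and $U_i$, which are the same for $S$ and $S'$. □

Propositions 1 and 4 prove parts (a) and (b) of Theorem 1, Propositions 2 and 5 prove part (c), and Propositions 3 and 6 prove part (d).

## 5 Conclusions

The whole classification of [12] follows from the instance $H(C)$, the recursion (1) and the identity (2). Ordinary and strong NP-hardness are the one-row and many-row cases of the same construction. The hard graphs have maximum degree one, which is the least possible unless P = NP: in a graph without edges, selecting every vertex is optimal for both criteria.

As in [12], part (d) makes no claim about the complexity of ReRMWIS for Cartesian scenario sets. That problem was later shown to be NP-hard in [7].
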